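# The price of positive weights in RankBoost

Claude

*Autonomous unpublished manuscript*

**Abstract**
RankBoost is often stated so that every round adds weight to a weak ranker and no round takes weight away. Connamacher, Pancha, Liu and Ray showed by a small example that this algorithm can stop short of the minimum of its exponential loss. We determine how far short, and the answer separates the discrete variant Rb-D from the continuous variant Rb-C. Suppose that a convex combination of the weak rankers has margin $\theta$ on all but a fraction $\nu$ of the pairs. The worst-case final loss of Rb-C is then a power of $\nu$, while that of Rb-D is $\Theta((\ln 1/\nu)^{-\kappa})$ with $\kappa=\log_2\frac1{1-\theta}$. One mislabeled item suffices to force this on Rb-D, in rank loss as well. On arbitrary samples, we compare the logarithm of the loss with that of a nonnegative ensemble of total weight $B$. For a fixed target loss, the worst-case ratio is $\Theta(\sqrt B)$ for Rb-C and for the positive version of RankBoost+, and $(1+o(1))B/\log_2B$ for Rb-D.

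**Keywords** Ranking · Boosting · Monotonicity · RankBoost

## 1 Introduction

A ranking algorithm learns from preferences between pairs of items, and the direction in which each feature should act is often known beforehand. A meta-search engine, for example, should not demote a page because one more of its component engines recommends it. The simplest way to respect such knowledge is to combine weak rankers that point the right way and give each of them positive weight.

RankBoost (Freund et al. 2003) builds such a combination greedily. For binary weak rankers it has two standard step sizes, and we follow Connamacher et al. (2020) in calling the resulting algorithms Rb-D and Rb-C. Rb-D minimizes the exponential loss exactly along the chosen weak ranker. Rb-C takes a shorter step when that ranker ties some pairs.

Connamacher et al. point out that standard accounts of Rb-D (Rudin et al. 2005; Mohri et al. 2012) take all steps to be nonnegative, and that convergence can then fail. In their Lemma 3, Rb-D halts with loss about $0.8884$, although an ensemble with positive weights has loss about $0.8870$. A gap of this size would be harmless. The example leaves open how large the gap can be, and whether the algorithm guarantees anything useful when the sample cannot be ranked perfectly.

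In this paper, we answer both questions with matching upper and lower bounds. The gap can be almost total: the algorithm may halt with rank loss near $1/2$ when a nonnegative ensemble has exponential loss near $0$. Each variant nevertheless has an approximation guarantee, and the guarantee for Rb-C is much the stronger. This is a worst-case sense in which Rb-C outperforms Rb-D on binary weak rankers, measured by the very loss that Rb-D minimizes in each round.

We first describe the algorithms and earlier work. We then state the results and explain the mechanism behind the separation. The guarantees are proved in Sect. A of the appendix, and the samples that attain them are constructed in Sect. B.

## 2 RankBoost with positive weights

A *sample* consists of critical pairs $(x_i,x_i',y_i)$, $i=1,\dots,m$, together with binary weak rankers $f_1,\dots,f_N:\mathscr X\to\{0,1\}$. Here $y_i=1$ if $x_i'$ should be ranked above $x_i$, and $y_i=-1$ otherwise. Repeated pairs are allowed. The sample is *bipartite* if its items are split into high and low items and its pairs are all the high–low pairs. Put
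$$M_{is}=y_i\big(f_s(x_i')-f_s(x_i)\big)\in\{-1,0,1\}.$$
We identify the ensemble $\sum_s\eta_sf_s$ with the vector $\eta$. Its rank loss and exponential loss are
$$\hat R_2(\eta)=\frac1m\sum_i\Big(\mathbf 1_{(M\eta)_i<0}+\tfrac12\mathbf 1_{(M\eta)_i=0}\Big),\qquad \hat E_1(\eta)=\frac1m\sum_ie^{-(M\eta)_i},$$
and $\hat R_2\le\hat E_1$.

> **Algorithm 1** RankBoost with positive weights
>
> Set $\eta^1=0$. For $t=1,2,\dots$:
>
> 1. Let $D_t$ be the distribution with $D_t(i)\propto e^{-(M\eta^t)_i}$.
> 2. Choose $s$ to maximize the *edge* $\sum_iD_t(i)M_{is}$, and call the maximum $r_t$.
> 3. If $r_t\le0$, halt. Otherwise obtain $\eta^{t+1}$ by adding $\alpha_t>0$ to $\eta^t_s$.

We write
$$L_t=\hat E_1(\eta^t),\qquad G_t=-\ln L_t,\qquad Z_t=L_{t+1}/L_t,\qquad z_t=-\ln Z_t,$$
and call $G_t$ the *gain*. The values at halting, or the limits if the run does not halt, are $L_\infty$ and $G_\infty$. All our results hold however the choice among equal edges is made.

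### 2.1 The three variations

Let $\varepsilon_t^+,\varepsilon_t^-,\varepsilon_t^0$ be the $D_t$-masses of the pairs that the chosen ranker orders correctly, reverses and ties. Thus $r_t=\varepsilon_t^+-\varepsilon_t^-$. The two step sizes, which go back to Schapire and Singer (1999), are
$$\alpha_t=\frac12\ln\frac{\varepsilon_t^+}{\varepsilon_t^-}\quad\text{(Rb-D)},\qquad \alpha_t=\frac12\ln\frac{1+r_t}{1-r_t}\quad\text{(Rb-C)}.$$
Like Connamacher et al., we assume that every step is finite. This holds in all of our examples. If $M$ has no zero entries, the two algorithms coincide with AdaBoost on a class that need not be closed under negation.

For Rb-D we have
$$Z_t=1-\Big(\sqrt{\varepsilon_t^+}-\sqrt{\varepsilon_t^-}\Big)^2=1-r_t\tanh(\alpha_t/2).\tag{1}$$
For Rb-C we have $Z_t\le\cosh\alpha_t-r_t\sinh\alpha_t=\sqrt{1-r_t^2}$, and a comparison of power series gives
$$z_t\ge-\tfrac12\ln(1-r_t^2)\ge\alpha_tr_t/2.\tag{2}$$
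The step of Rb-D is optimal along its coordinate, so $z_t\ge r_t^2/2$ for both algorithms. In particular, $L_\infty=0$ if the edges stay above a positive constant.

The restriction to positive steps is easy to impose without noticing. After either step, the ranker just used has nonnegative edge. Selecting the largest signed edge, as in Eq. (13) of Connamacher et al., therefore never leads from a positive step to a negative one.

RankBoost+ (Connamacher et al. 2020) charges $\cosh\eta_s$ whenever $f_s$ ties a pair. Its loss is
$$\hat E_2(\eta)=\frac1m\sum_ie^{-(M\eta)_i}\prod_{s:M_{is}=0}\cosh\eta_s .$$
The published algorithm permits negative steps. By *positive RankBoost+* we mean Algorithm 1 with edges $-\partial\ln\hat E_2/\partial\eta_s$ and exact line search. For this algorithm all losses and gains refer to $\hat E_2$.

**Proposition 1** *For every sample there is a sample without ties whose loss $\hat E_1$ equals the loss $\hat E_2$ of the original. Positive RankBoost+ on the original sample makes the same steps as Rb-C on the new one.*

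### 2.2 What is known

When steps of both signs are available, AdaBoost converges to the infimum of its loss (Collins et al. 2002). It comes within $\delta$ of any ensemble of weight $B$ in a number of rounds polynomial in $B$ and $1/\delta$ (Mukherjee et al. 2013). Neither result covers Algorithm 1.

Locatello et al. (2017) observe that greedy methods over a cone can stall, and they restore convergence by adding steps that reduce earlier weights. Freund et al. (2003) describe a variant of RankBoost that constrains only the cumulative weights to be positive. Both approaches change the algorithm. We know of no earlier tight bound on the point at which Algorithm 1 itself stalls.

For separable data, Rätsch and Warmuth (2005) bound the margin of AdaBoost through the ratio $z_t/\alpha_t$, and Rudin et al. (2007) show that their bound is tight. The upper bound in Theorem 2 adapts that calculation, and we include it as the baseline for Theorem 1. Long and Servedio (2010) show that noise can make the minimizer of a convex loss inaccurate. The failure we study is different, because it occurs even when the minimizer has very small loss.

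## 3 Where RankBoost stops

### 3.1 A few mislabeled pairs

Call a sample *$(\theta,\nu)$-rankable* if there is a probability vector $\bar\eta$ such that $(M\bar\eta)_i\ge\theta$ for all but at most $\nu m$ pairs. Scaling $\bar\eta$ by $\ln(1/\nu)/(1+\theta)$ gives a nonnegative ensemble with $\hat E_1\le2\nu^{\theta/(1+\theta)}$. Our first theorem shows that Rb-D can fall far short of this.

**Theorem 1** *Fix $\theta\in(0,1)$ and let $\kappa=\log_2\frac1{1-\theta}$. There are constants $c_\theta,C_\theta>0$ with the following properties.*

*(a) On every $(\theta,\nu)$-rankable sample with $0<\nu<1$, Rb-D satisfies*
$$L_\infty\le C_\theta(\ln 1/\nu)^{-\kappa}.$$

*(b) For all sufficiently small $\nu$, there is a $(\theta,\nu)$-rankable bipartite sample on which Rb-D halts and every ensemble in its run satisfies*
$$\hat R_2(\eta^t)\ge c_\theta(\ln 1/\nu)^{-\kappa}.$$
*The sample has $\nu^{-1-o(1)}$ pairs and $O(\ln\ln 1/\nu)$ weak rankers. All of its exceptional pairs contain the same item.*

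**Theorem 2** *Fix $\theta\in(0,1)$. As $\nu\to0$, the supremum of $L_\infty$ for Rb-C over $(\theta,\nu)$-rankable samples is*
$$\nu^{\beta(\theta)+o(1)},\qquad\text{where}\quad\beta(\theta)=\frac{\ln(1-\theta^2)}{2\ln(1-\theta)}.$$

For example, let $\theta=1/2$ and let one low item among $n$ be mislabeled. For large $n$, Rb-C always reaches rank loss below $n^{-1/5}$. Rb-D can be left with rank loss of order $1/\ln n$, and no choice of stopping round helps it.

### 3.2 Arbitrary samples

We now drop the margin assumption. A *$(B,\Gamma)$-comparator* is a vector $\eta^*\ge0$ with $\|\eta^*\|_1\le B$ and loss at most $e^{-\Gamma}$, where $\Gamma>0$. Its existence implies $\Gamma\le B$. The *price* $\rho(B,\Gamma)$ of an algorithm is the supremum of $\Gamma/G_\infty$ over its runs on samples that have such a comparator. Thus the best loss that the algorithm can guarantee is $e^{-\Gamma/\rho}$.

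**Theorem 3** *Suppose that the sample has a $(B,\Gamma)$-comparator, and let $K=\lceil\log_2(2B/\Gamma)\rceil$. Then Rb-C and positive RankBoost+ satisfy*
$$G_\infty\ge\frac{\Gamma}{17\sqrt B+22K}.\tag{3}$$
*Rb-C also satisfies*
$$G_\infty\ge\frac{\Gamma}{6K(2+\ln m)}.\tag{4}$$

Bound (3) does not depend on the number of pairs or of weak rankers, and its order cannot be improved.

**Theorem 4** *Fix $\Gamma>0$. For all sufficiently large $B$, there is a sample without ties that has a $(B,\Gamma)$-comparator and on which all three algorithms halt with $G_\infty\le500\,\Gamma/\sqrt B$. Every ensemble of the rankers that they select has $\hat R_2\ge\frac12-O(B^{-1/4})$.*

Hence $\rho(B,\Gamma)=\Theta(\sqrt B)$ for Rb-C and positive RankBoost+. On these samples, even refitting the weights of the selected rankers gives almost no advantage over a random ranking. By (4), a price of this order for Rb-C requires a very large sample.

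For Rb-D we obtain the leading constant.

**Theorem 5** *Fix $\Gamma>0$. As $B\to\infty$, the price of Rb-D is*
$$\rho(B,\Gamma)=(1+o(1))\frac{B}{\log_2B}.$$
*It is attained asymptotically by bipartite samples with one mislabeled item, on which $\hat R_2\ge\frac12-O(B^{-1}\ln B)$ throughout the run.*

### 3.3 Why is the shorter step better?

The following intuition guides the proofs. Consider a low item that every weak ranker places at the top. Each unit of weight added to the ensemble multiplies the odds of this item by $e$. If the item starts with mass $1/n$, the algorithm can spend a total weight of about $\ln n$ before the item cancels every edge. With positive steps, none of this budget can be recovered.

When the edges are of constant size, Rb-C spends the budget in constant amounts. It gets $\Theta(\ln n)$ rounds that each reduce the loss by a constant factor. Rb-D instead sees a ranker that reverses almost nothing, and spends half of the remaining budget on it. However large the step, the tied pairs keep their loss, so the reduction is still only a constant factor. Rb-D thus gets about $\log_2\ln n$ useful rounds, and
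$$(1-\theta)^{\log_2\ln n}=(\ln n)^{-\kappa}.$$

The guarantees on arbitrary samples rest on a different observation. If a good comparator exists, the edges can be small only at a distribution far from $D_1$. While the largest edge falls by a factor of two, short positive steps can move the distribution only by about the square root of their gain, in Hellinger distance. Reaching a stall therefore requires the algorithm to make progress on the way.

## 4 Conclusion

We have determined the worst-case cost of never reducing a weight in RankBoost. The cost depends strongly on how the step size treats ties. With a few mislabeled pairs, Rb-C retains a polynomially small loss, while Rb-D retains only an inverse polylogarithmic one. Against general nonnegative ensembles, their prices are $\Theta(\sqrt B)$ and $(1+o(1))B/\log_2B$.

These are statements about training loss on worst-case samples, and we do not claim that they account for any particular experiment. Two questions remain open: whether (4) is tight jointly in $B$ and $m$, and whether a similar separation holds under random label noise.

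## A Proofs of the guarantees

**Proof of Proposition 1** Replace row $i$ of $M$ by $2^N$ rows, one for each $\sigma\in\{-1,1\}^N$, in which every zero entry $M_{is}$ is changed to $\sigma_s$. The average of $e^{-\eta_s\sigma_s}$ is $\cosh\eta_s$, so the two losses agree. The edges are the negative logarithmic derivatives of the loss, so they agree too. Without ties, the step of Rb-C is the exact line search. Finally, any row $\sigma\in\{-1,1\}^N$ is realized by two new items with $y=1$ and $f_s(x')=(1+\sigma_s)/2=1-f_s(x)$. □

**Lemma 1** *For every set $S$ of pairs, $Z_tD_{t+1}(S)\le e^{\alpha_t}D_t(S)$. For Rb-D we also have $Z_tD_{t+1}(S)\le2\sqrt{D_t(S)}$.*

**Proof** The first bound holds because $M_{is}\ge-1$. For the second, let $\mu\le\min\{D_t(S),\varepsilon_t^-\}$ be the mass of the reversed pairs in $S$. Before normalization, the step changes this mass to $\mu\sqrt{\varepsilon_t^+/\varepsilon_t^-}\le\sqrt\mu$ and increases no other mass in $S$. Hence $Z_tD_{t+1}(S)\le D_t(S)+\sqrt{D_t(S)}$. □

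In the next two proofs, $S$ is the exceptional set of a $(\theta,\nu)$-rankable sample and $\xi_t=D_t(S)$. Averaging the edges with weights $\bar\eta$ gives
$$r_t\ge\theta(1-\xi_t)-\xi_t\ge\theta-2\xi_t.\tag{5}$$
If $S$ is empty then $L_\infty=0$, so we assume that it is not.

**Proof of Theorem 1(a)** Let $C$ be a sufficiently large constant depending only on $\theta$, and put $w_t=C+\ln(1/\xi_t)\ge C$. If $w_t\ge2C$, then $\xi_t\le e^{-w_t/2}\le\theta/4$. In that case $r_t\ge\theta/2$ and the algorithm does not halt. We claim that in every such round
$$Q:=\kappa\ln(w_t/w_{t+1})\le z_t.\tag{6}$$

We may assume $w_{t+1}<w_t$. Lemma 1 gives
$$w_{t+1}\ge w_t-\alpha_t-z_t,\qquad w_{t+1}\ge\frac{w_t}2+\frac C2-\ln2-z_t.\tag{7}$$
Using $\ln(1+v)\le v$, we obtain
$$Q\le\frac{\kappa(\alpha_t+z_t)}{w_{t+1}},\qquad Q\le\kappa\ln2+\frac{\kappa(z_t+\ln2-C/2)}{w_{t+1}}.\tag{8}$$
Put $c=\theta/(24\kappa)$. There are three cases.

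*Case 1: $z_t\ge C/4$.* The second bound in (8) gives $Q\le\kappa\ln2+\kappa z_t/C\le z_t$.

*Case 2: $z_t<C/4$ and $\alpha_t\le cw_t$.* By (7), $w_{t+1}\ge w_t/2$. By (1),
$$z_t\ge\tfrac\theta2\tanh(\alpha_t/2)\ge\tfrac\theta6\min\{\alpha_t,1\}.$$
Since $w_t\ge\max\{1/c,4\kappa\}$, the first bound in (8) gives
$$Q\le\frac{2\kappa\alpha_t}{w_t}+\frac{2\kappa z_t}{w_t}\le\frac\theta{12}\min\{\alpha_t,1\}+\frac{z_t}2\le z_t.$$

*Case 3: $z_t<C/4$ and $\alpha_t>cw_t$.* Here $z_t+\ln 2-C/2\le-1$, so (8) gives $Q\le\kappa\ln2-\kappa/w_t$. By (1), (5) and $\tanh(\alpha/2)\ge1-2e^{-\alpha}$,
$$Z_t\le1-\theta+2e^{-w_t/2}+2e^{-cw_t}\le(1-\theta)(1+\kappa/w_t),$$
where the last inequality holds because $w_t\ge 2C$ is large. As $1-\theta=2^{-\kappa}$, we get $z_t\ge\kappa\ln2-\kappa/w_t$. This proves (6).

If $w_t\ge2C$ for all $t$, then $L_\infty=0$. Otherwise let $T$ be the first round with $w_T<2C$. Summing (6) over $t<T$ gives
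$$L_\infty\le L_T\le(w_T/w_1)^\kappa\le\big(2C/\ln(1/\nu)\big)^\kappa.\qquad\square$$

**Proof of the upper bound in Theorem 2** The function
$$\beta(r)=\frac12\Big(1-\frac{\ln(1+r)}{-\ln(1-r)}\Big)$$
is continuous and increasing on $(0,1)$, because $\ln(1+r)/r$ decreases and $-\ln(1-r)/r$ increases. The first inequality in (2) gives $z_t/(\alpha_t+z_t)\ge\beta(r_t)$.

Fix $\delta\in(0,\theta/2)$ and let $\nu\le\delta$. While $\xi_t\le\delta$, Lemma 1 and (5) yield
$$z_t\ge\beta(\theta-2\delta)\ln(\xi_{t+1}/\xi_t).$$
If $\xi_t\le\delta$ for all $t$, then $L_\infty=0$. Otherwise, summing up to the first round with $\xi_t>\delta$ gives $L_\infty\le(\nu/\delta)^{\beta(\theta-2\delta)}$. Let $\nu\to0$ and then $\delta\to0$. □

The remaining guarantees use three lemmas. Let $\mathrm{KL}$ denote relative entropy, and let $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Recall that $H$ is a metric and that $H(P,Q)^2\le\mathrm{KL}(P\|Q)$. The first lemma is the usual duality argument for boosting; compare Lemma 3 of Mukherjee et al. (2013).

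**Lemma 2** *If there is a $(B,\Gamma)$-comparator and $r_t\le\gamma$, where $\gamma\geq0$, then $\mathrm{KL}(D_t\|D_1)\ge\Gamma-B\gamma$.*

**Proof** Let $D^*(i)\propto e^{-(M\eta^*)_i}$. Then
$$0\le\mathrm{KL}(D_t\|D^*)=\mathrm{KL}(D_t\|D_1)+D_t^{\mathsf T}M\eta^*+\ln\hat E_1(\eta^*).$$
Since $\eta^*\ge0$, the middle term is at most $B\gamma$. □

The second lemma limits how far positive steps can move the distribution.

**Lemma 3** *Let $0<c\le1$, let $\gamma>0$, and let $k\ge1$ be an integer. Suppose that $r_{t'}\le2^k\gamma$, and that $r_t>\gamma$ and $z_t\ge c\,\alpha_tr_t$ for $t'\le t<t''$. Then*
$$H(D_{t'},D_{t''})^2\le(2/c-1)\,k\,(G_{t''}-G_{t'}).$$

**Proof** For $0\le j\le k$, let $t_j$ be the first $t\geq t'$ such that $r_t\le2^j\gamma$ or $t=t''$. Then $t'=t_k\le\dots\le t_0=t''$. Consider a nonempty phase $t_j\le t<t_{j-1}$, and let $\Delta_j$ be its gain. Every edge chosen in the phase exceeds $2^{j-1}\gamma$, so its steps sum to at most $\Delta_j/(c2^{j-1}\gamma)$. Every ranker has edge at most $2^j\gamma$ under $D_{t_j}$. Because the steps are positive,
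$$\mathrm{KL}(D_{t_j}\|D_{t_{j-1}})=D_{t_j}^{\mathsf T}M(\eta^{t_{j-1}}-\eta^{t_j})-\Delta_j\le(2/c-1)\Delta_j.$$
Apply the triangle inequality for $H$ across the at most $k$ phases, and then the Cauchy–Schwarz inequality. □

The third lemma is a truncated form of a standard comparison (see Birgé and Massart 1998).

**Lemma 4** *Let $P,Q$ be positive distributions, let $\lambda=\ln(P/Q)$, and let $\tau\ge0$. Then*
$$\mathrm{KL}(P\|Q)\le(2+\tau)H(P,Q)^2+\int_\tau^\infty P(\lambda>u)\,du.$$

**Proof** For $v>0$ we have
$$2v^2\ln v-v^2+1\le\big(2+2\max\{\ln v,0\}\big)(v-1)^2.$$
To check this, collect the logarithmic terms. Then use $\ln v\le2(v-1)/(v+1)$ for $v\le1$, and $\ln v\le(v^2-1)/(2v)$ for $v\ge1$. Each case reduces to $(v-1)^2\ge0$.

Put $v=\sqrt{P(i)/Q(i)}$, multiply by $Q(i)$ and sum over $i$. Writing $(\cdot)_+$ for the positive part, we get
$$\mathrm{KL}(P\|Q)\le\sum_i\big(2+\lambda(i)_+\big)\big(\sqrt{P(i)}-\sqrt{Q(i)}\big)^2.$$
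Finally, $\lambda_+(\sqrt P-\sqrt Q)^2\le\tau(\sqrt P-\sqrt Q)^2+(\lambda-\tau)_+P$ pointwise. □

**Proof of Theorem 3** By Proposition 1 it suffices to treat Rb-C. Let $\gamma=\Gamma/(2B)$, so that $2^K\gamma\ge1$. If $r_t>\gamma$ for all $t$, then $G_\infty=\infty$. Otherwise, for each $k\ge0$ let $t_k$ be the first round with $r_t\le2^k\gamma$. Put $P=D_{t_0}$, $G=G_{t_0}$ and $\lambda=\ln(P/D_1)$.

Lemma 2, and Lemma 3 with $c=1/2$, give
$$\mathrm{KL}(P\|D_1)\ge\Gamma/2,\qquad H(D_{t_k},P)^2\le3kG\quad(k\ge1).\tag{9}$$
Since $t_K=1$ and $\lambda\le\ln m$, Lemma 4 with $\tau=\ln m$ proves (4).

For (3) we bound the tail of $\lambda$. By (2),
$$\ln\big(D_{t+1}(i)/D_t(i)\big)\le\alpha_t+z_t\le3z_t/r_t.$$
Summing over $t<t_k$ gives
$$\ln(D_{t_k}/D_1)\le\Lambda_k:=\frac{3G}{2^k\gamma}.$$
In particular, $\lambda\le\Lambda_0$. On the set $S_k=\{\lambda>\ln4+\Lambda_k\}$ we have $D_{t_k}\le P/4$, so (9) gives $P(S_k)/4\le3kG$. Therefore
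$$\int_{\ln4}^\infty P(\lambda>u)\,du\le\sum_{k\ge1}(\Lambda_{k-1}-\Lambda_k)P(S_k)\le\frac{36G^2}\gamma\sum_{k\ge1}\frac k{2^k}=\frac{144BG^2}\Gamma.$$
Lemma 4 with $\tau=\ln4$ now yields
$$\Gamma/2\le11KG+144BG^2/\Gamma.$$
Thus $R=\Gamma/G$ satisfies $R\le22K+288B/R$, which implies $R\le22K+17\sqrt B$. □

**Proof of the upper bound on the price in Theorem 5** Fix $\delta\in(0,1)$ and put $\gamma=(1-\delta)\Gamma/B$. Implied constants depend only on $\delta$ and $\Gamma$. It suffices to derive a contradiction, for large $B$, from
$$G_\infty\le(1-\delta)^2\gamma\log_2B.\tag{10}$$
Let $T$ be the first round with $r_T\le\gamma$. It exists because $G_\infty$ is finite. By Lemma 2, $\mathrm{KL}(D_T\|D_1)\ge\delta\Gamma$.

Define $A$ by $\tanh(A/2)=1-\delta$. Call a round $t<T$ *long* if $\alpha_t>A$, and *short* otherwise. By (1), a long round gains at least $(1-\delta)\gamma$. By (10), the number $j$ of long rounds is therefore at most $(1-\delta)\log_2B$. By concavity of $\tanh$, a short round has $z_t\ge c\,\alpha_tr_t$ with $c=(1-\delta)/A\le 1/2$. The short steps thus have total weight $\bar\alpha\le G_T/(c\gamma)=O(\ln B)$.

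Split the run before $T$ into at most $2j+1$ pieces, each a single long round or a maximal stretch of short rounds. For a long round, $\mathrm{KL}(D_{t+1}\|D_t)=z_t$, because the chosen ranker has edge zero under $D_{t+1}$. Lemma 3 applies to each stretch with $k=\lceil\log_2(1/\gamma)\rceil$. The triangle and Cauchy–Schwarz inequalities give
$$H(D_1,D_T)^2\le(2j+1)\frac{2k}cG_T=O(B^{-1}\ln^3B).\tag{11}$$

Next let $\lambda=\ln(D_T/D_1)$, and suppose that $S=\{\lambda>u\}$ is nonempty. Put $W_t=L_tD_t(S)$, so that $W_1\le e^{-u}$. Since $L_t\le1$, Lemma 1 gives
$$W_{t+1}\le\min\{e^{\alpha_t}W_t,\,2\sqrt{W_t}\}.$$
A long round therefore at most halves $\ln(4/W_t)$, and a short round lowers it by at most $\alpha_t$. It follows that $\ln(4/W_T)\ge2^{-j}u-\bar\alpha$, that is,
$$D_T(\lambda>u)\le4\exp(G_T+\bar\alpha-2^{-j}u).$$
Take $\tau=2^j(G_T+\bar\alpha+2\ln B)=O(B^{1-\delta}\ln B)$. The integral in Lemma 4 is at most $4\cdot2^j/B^2\le4/B$. With (11), that lemma gives
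$$\delta\Gamma\le\mathrm{KL}(D_T\|D_1)=O(B^{-\delta}\ln^4B),$$
which is false for large $B$. □

## B Samples that attain the bounds

### B.1 One mislabeled item

Write $\operatorname{logit}u=\ln\frac u{1-u}$. On a bipartite sample, $D_t$ is the product of a distribution on the high items and one on the low items (Freund et al. 2003). If $h$ is the current score, these are proportional to $e^{-h}$ and $e^{h}$ respectively. Suppose that a ranker equals $1$ with probability $u$ on the high side and $v$ on the low side. Its edge is $u-v$, and the step of Rb-D is
$$\alpha=\tfrac12(\operatorname{logit}u-\operatorname{logit}v).$$
The step lowers $\operatorname{logit}u$ by $\alpha$ and raises $\operatorname{logit}v$ by $\alpha$.

Take positive integers $a,b,k,n$ with $a\le b-2$, and put $p=(a+1)/b$. The high items are the vectors $(c_0,\dots,c_k)\in\mathbb Z_b^{k+1}$. On them we define $k$ *decoys* and $b$ *good rankers*:
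$$f_j=\mathbf 1_{c_j\in\{0,\dots,a\}}\quad(1\le j\le k),\qquad g_j=\mathbf 1_{c_0+j\in\{0,\dots,a-1\}}\quad(j\in\mathbb Z_b).$$
There are $n$ clean low items, on which all rankers equal $0$. There is one more low item $x^\circ$, on which all rankers equal $1$. The average of the good rankers has margin exactly $a/b$ on every pair that avoids $x^\circ$.

Let $v_t$ be the mass of $x^\circ$ on the low side in round $t$, and put $\ell=\operatorname{logit}p-\operatorname{logit}v_1$.

**Lemma 5** *If $0<2^{-k}\ell\le4/b$, then Rb-D chooses each decoy once, with steps $\ell/2,\ell/4,\dots,\ell/2^k$, and then halts.*

**Proof** Suppose that the first $t-1$ rounds are as claimed. Then $\operatorname{logit}v_t=\operatorname{logit}p-2^{1-t}\ell$, and every ranker has $v=v_t$. The coordinates of a high item are still independent. Hence:

- an unused decoy has $u=p>v_t$;
- the decoy used in round $j<t$ has $\operatorname{logit}u=\operatorname{logit}p-2^{-j}\ell$, so $u\le v_t$;
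- a good ranker has $u=a/b<p$.

For $t\le k$, an unused decoy is therefore chosen, with step $2^{-t}\ell$. The derivative of $\operatorname{logit}$ is at least $4$, so $\operatorname{logit}p-\operatorname{logit}(a/b)\ge4/b$. Thus $v_{k+1}\ge a/b$, and no edge is positive in round $k+1$. □

**Proof of Theorem 1(b)** Fix an integer $J$ with $1-2/J>(1+\theta)/2$, and note that $J\ge5$. Let $n$ be the least multiple of $J$ that is at least $1/\nu$, and take
$$b=\lceil\ln\ln n\rceil,\qquad a=\lceil\theta b\rceil,\qquad k=\lceil\log_2(b\ln n)\rceil.$$
Then $\theta\le a/b<p\le\theta+2/b$.

We add one ranker $f_0$. Replace each high item by $J$ copies, with $f_0=0$ on exactly one copy. On the low side, let $f_0=1$ exactly on $x^\circ$ and on $n/J$ of the clean items. The sample is $(\theta,\nu)$-rankable. It has $Jb^{k+1}(n+1)=\nu^{-1-o(1)}$ pairs and $k+b+1=O(\ln\ln n)$ rankers.

The initial edge of $f_0$ is $1-2/J-o(1)>p$. So Rb-D chooses it first, with a step $\alpha=\ln(J-1)+o(1)>1$, after which its edge is zero. A later step on a decoy leaves the value $u$ of $f_0$ unchanged, by independence, and increases its value $v$. The edge of $f_0$ therefore stays nonpositive. The induction in Lemma 5 now applies from the second round on, with $\ell$ computed from the mass of $x^\circ$ at that time. We have $\ell=\ln n+O(1)$, so the hypothesis of the lemma holds for small $\nu$.

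Let $j=\lceil\log_2\ell\rceil\le k$. Consider a high item on which $f_0$ and the first $j$ chosen decoys all vanish. Its score never exceeds $2^{-j}\ell\le1<\alpha$. After the first round it is therefore ranked below every low item with $f_0=1$. Since $j=O(b)$,
$$\hat R_2\ge\frac{(1-p)^j}{J^2}\ge\frac{(1-\theta)^j}{J^2}\Big(1-\frac2{b(1-\theta)}\Big)^j=\Omega(\ell^{-\kappa}).$$
The initial ensemble has $\hat R_2=1/2$, so the bound holds throughout the run. □

**Proof of the lower bound on the price in Theorem 5** Use the sample without $f_0$, with
$$a=\lceil B\rceil,\qquad b=\lfloor aB/\Gamma\rfloor-1,\qquad n=\lceil e^{2B}\rceil,\qquad k=\lceil\log_2(b\ell)\rceil.$$
Here $p=(1+o(1))\Gamma/B$ and $\ell=\operatorname{logit}p+\ln n=(2+o(1))B$. Giving weight $B/b$ to each good ranker yields the loss
$$e^{-Ba/b}\,\frac{n+e^B}{n+1}\le\exp\Big(-\Gamma-\frac{\Gamma^2}{aB}+e^{-B}\Big)\le e^{-\Gamma}$$
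for large $B$. This ensemble is a $(B,\Gamma)$-comparator.

The low items have nonnegative scores, so Lemma 5 gives
$$L_\infty\ge\prod_{t=1}^k\Big(1-p\big(1-e^{-\ell/2^t}\big)\Big)\ge1-p\sum_{t\ge1}\min\{1,2^{-t}\ell\}\ge1-p(\log_2\ell+2).$$
Hence $G_\infty\le(1+o(1))\Gamma\log_2B/B$. A high item on which all decoys vanish always has score zero. Therefore $\hat R_2\ge\frac12(1-p)^k=\frac12-O(B^{-1}\ln B)$. □

### B.2 Two populations without ties

We describe the remaining samples by the distribution of a row $\sigma\in\{-1,1\}^N$ of $M$. Any distribution with rational probabilities is realized by repeating pairs. On these samples the three algorithms coincide.

Let $D_1=(1-\xi_1)P+\xi_1Q$ with $0<\xi_1<1$. Under $P$ and under $Q$ the coordinates are independent, with respective means $\mu_s$ and $\mu_s'$, where $-1\le\mu_s'<\mu_s<1$. We keep track of the population from which each row came, and write $\xi_t$ for the mass of the second population in round $t$.

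**Lemma 6** *An unused ranker $s$ has edge $(1-\xi_t)\mu_s+\xi_t\mu_s'$. If it is chosen, then*
$$\xi_{t+1}=\xi_t\,\frac{1-r_t\mu_s'}{1-r_t^2}>\xi_t.\tag{12}$$
*Its edge is zero in the next round and negative in all later rounds. In particular, no ranker is chosen twice.*

**Proof** A step on $s$ multiplies the probability of a row by $(1-r_t\sigma_s)/(1-r_t^2)$. Within each population this preserves independence and changes only the mean of coordinate $s$. This gives the formula for the edge and the equality in (12). The inequality follows from $r_t>\mu_s'$ and $r_t>0$.

After the step, ranker $s$ has edge zero. Its two means have been transformed by the increasing map $\mu\mapsto(\mu-r_t)/(1-r_t\mu)$, so the first is still the larger. Later steps on unused rankers preserve these means and increase $\xi$, which makes the edge of $s$ negative. The lemma follows by induction on the rounds. □

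**Proof of the lower bound in Theorem 2** Fix a rational $\theta'\in(\theta,1)$ and $\delta\in(0,\theta'/2)$, and let $\nu\le\delta$. Take $\mu_s=\theta'$ and $\mu_s'=-1$ for all $s$, and a rational $\xi_1\in[\nu/4,\nu/2]$. By the law of large numbers, the uniform combination shows that the sample is $(\theta,\nu)$-rankable once $N$ is large. We also take $N$ larger than the bound on $T$ below.

While $\xi_t\le\delta$, Lemma 6 gives $\theta'-2\delta\le r_t\le\theta'$ and $\xi_{t+1}=\xi_t/(1-r_t)$. The first round $T$ with $\xi_T>\delta$ therefore satisfies
$$T\le2+\frac{\ln(4/\nu)}{-\ln(1-\theta'+2\delta)}.$$
Every ranker reverses every pair of the second population, so that population's contribution to the loss never decreases. Hence
$$L_\infty\ge\xi_TL_T\ge\delta\,(1-\theta'^2)^{T/2}.$$
Let $\nu\to0$, and then let $\delta\to0$ and $\theta'\to\theta$. □

**Proof of Theorem 4** Put $\ell=\sqrt B$, $\gamma=2\Gamma/B$ and $q=\gamma\ell$. Take $B$ large, so that in particular $\ell\ge10$, $\gamma\le1/10$ and $q\le1/2$. On $[0,q]$ define
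$$\phi(\xi)=\gamma\Big(3-\sqrt{\xi/q+\ell^{-2}}\Big).$$
This function is strictly convex, and
$$\gamma<\phi(\xi)<3\gamma,\qquad-\phi'(\xi)=\frac1{2\sqrt{1+\ell^2\xi/q}}\le\frac12.$$

*The decoys.* We choose rankers whose edges, as functions of $\xi$, are tangent lines of $\phi$. Start from $\xi_1=qe^{-2\ell}$. Given $\xi_t\le q$, let $e_t$ be the tangent at $\xi_t$, and give ranker $t$ the means $\mu_t=e_t(0)$ and $\mu_t'=e_t(1)$. These satisfy $0<\mu_t<3\gamma$ and $-1/2\le\mu_t'<\mu_t$. Define $\xi_{t+1}$ by (12) with $r_t=\phi(\xi_t)$. Then
$$\frac{\xi_{t+1}-\xi_t}{\xi_t}=\frac{r_t\,|\phi'(\xi_t)|\,(1-\xi_t)}{1-r_t^2}\ge\frac\gamma{4\big(1+\ell\sqrt{\xi_t/q}\big)}.\tag{13}$$
Stop at the first $T$ with $\xi_{T+1}>q$.

By (13), at most $1+4(1+2^{-j/2}\ell)/\gamma$ of the points $\xi_t$ lie in $(2^{-j-1}q,\,2^{-j}q]$. At most $3\ell$ values of $j\ge0$ occur. Summing over them gives
$$T\le3\ell+\frac{12\ell}\gamma+\frac{14\ell}\gamma\le\frac{27\ell}\gamma,\qquad\text{so}\qquad9\gamma^2T\le243q.\tag{14}$$

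*The comparator.* Add $N'$ good rankers with means $\mu=\gamma$ and $\mu'=-1/\ell$, and give each the weight $B/N'$. As $N'\to\infty$, the loss of this ensemble tends to
$$(1-\xi_1)e^{-\gamma B}+\xi_1e^{B/\ell}\le e^{-2\Gamma}+e^{-\ell}<e^{-\Gamma}.$$
Fix $N'$ for which the loss is strictly below $e^{-\Gamma}$.

*The run.* An unused good ranker has edge $(1-\xi)\gamma-\xi/\ell<\gamma(1-\xi/q)$. This is below $\phi(\xi)$ for $\xi\le q$, and negative for $\xi>q$. By strict convexity, $e_s(\xi_t)<\phi(\xi_t)=e_t(\xi_t)$ for $t<s\le T$. Lemma 6 now shows inductively that the algorithm chooses the decoys $1,\dots,T$ in order and then halts. By (14), its gain is
$$-\frac12\sum_{t\le T}\ln(1-r_t^2)\le\sum_{t\le T}r_t^2\le243q=\frac{486\,\Gamma}{\sqrt B}.$$

*The rank loss.* Under $P$, the relative entropy of $(\sigma_1,\dots,\sigma_T)$ from the uniform distribution is at most $\sum_t\mu_t^2\le243q$. Under the uniform distribution, every ensemble has $\hat R_2=1/2$, by the symmetry $\sigma\mapsto-\sigma$. By Pinsker's inequality, every ensemble of decoys therefore has
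$$\hat R_2\ge\frac12-\sqrt{243q/2}-\xi_1=\frac12-O(B^{-1/4}).$$

*Rational probabilities.* The distribution $D_1$ has full support on the finite set $\{-1,1\}^N$. Each choice in the run was decided by strict inequalities. At halting, every edge is strictly negative except that of the ranker just used, which is zero for any initial distribution. By continuity, a sufficiently close rational distribution produces the same choices and halts in the same round. It also retains the comparator and the bounds stated in the theorem. □

## References

Birgé, L., & Massart, P. (1998). Minimum contrast estimators on sieves: Exponential bounds and rates of convergence. *Bernoulli*, *4*(3), 329–375.

Collins, M., Schapire, R. E., & Singer, Y. (2002). Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, *48*, 253–285.

Connamacher, H., Pancha, N., Liu, R., & Ray, S. (2020). RankBoost+: An improvement to RankBoost. *Machine Learning*, *109*, 51–78.

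Freund, Y., Iyer, R., Schapire, R. E., & Singer, Y. (2003). An efficient boosting algorithm for combining preferences. *Journal of Machine Learning Research*, *4*, 933–969.

Locatello, F., Tschannen, M., Rätsch, G., & Jaggi, M. (2017). Greedy algorithms for cone constrained optimization with convergence guarantees. In *Advances in Neural Information Processing Systems 30*. arXiv:1705.11041.

Long, P. M., & Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning*, *78*(3), 287–304.

Mohri, M., Rostamizadeh, A., & Talwalkar, A. (2012). *Foundations of Machine Learning*. MIT Press.

Mukherjee, I., Rudin, C., & Schapire, R. E. (2013). The rate of convergence of AdaBoost. *Journal of Machine Learning Research*, *14*, 2315–2347.

Rätsch, G., & Warmuth, M. K. (2005). Efficient margin maximizing with boosting. *Journal of Machine Learning Research*, *6*, 2131–2152.

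Rudin, C., Cortes, C., Mohri, M., & Schapire, R. E. (2005). Margin-based ranking meets boosting in the middle. In *Conference on Learning Theory* (pp. 63–78). Springer.

Rudin, C., Schapire, R. E., & Daubechies, I. (2007). Analysis of boosting algorithms using the smooth margin function. *Annals of Statistics*, *35*(6), 2723–2768.

Schapire, R. E., & Singer, Y. (1999). Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, *37*(3), 297–336.
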